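\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Gsn{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\cM{\mathcal{M}}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\diag{\mathrm{diag}}

\begin{document}
\title{Reward Uncertainty Bounds under Arbitrary Graph Errors in Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies reward uncertainty in linear Gaussian causal bandits with $N$ nodes, soft interventions and an unknown graph. The uncertainty bound of Peng, Zhang and Mitra requires the estimated graph to have no false negative errors. We remove this requirement without assuming faithfulness, a minimum edge weight or a minimum intervention effect. After an exploring start of $o(n)$ steps and $n$ further samples, a corrected estimator predicts the reward of any one of the $2^N$ interventions to within $O(sN\sqrt{\ln(1/\delta)/n})$ with probability $1-\delta$, where $s$ is the standard deviation of that reward. The bound is valid in finite samples and computable at run-time. If a causal order is known, the factor $N$ improves to $\sqrt N\log N$, which is optimal up to the logarithm. For an unknown graph, the factor $N$ is minimax optimal among schemes that fix their interventions after a short exploring start, and no adaptive scheme can do better than $N^{3/4}$. The same technique gives $\sqrt T$ regret without identifying the graph.
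\end{abstract}

\section{Introduction}
An agent who intervenes on a causal system needs to know how far its predictions can be trusted. This is difficult when the causal directed acyclic graph (DAG) is itself estimated. At every sample size, some edges are too weak to be detected or oriented, yet strong enough to bias a prediction by as much as its standard error. We derive a bound on reward uncertainty that allows for such errors. We review causal bandits first, and then inference after causal discovery.

\subsection{Related Work}
Causal bandits exploit a causal model to share information among interventions \cite{lattimore2016}. For linear models with soft interventions and a known graph, it suffices to learn two weight vectors per node \cite{varici2023}. The work closest to ours is by Peng, Zhang and Mitra \cite{peng2024}, who treat an unknown graph. They show that false positive edges leave the weight estimates unbiased, whereas false negative (FN) edges do not. Their Theorem 1 bounds the error of the estimated reward when there is no FN error. For the general case they use it as an approximation.

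Other guarantees for unknown graphs exclude harmful graph errors by a separation condition (Table \ref{tab:related}). Yan and Tajer \cite{yan2024} obtain regret with leading term $\tilde O((cd)^{L-1/2}\sqrt T)$, for in-degree $d$ and depth $L$, when interventions shift the means of descendants by a minimum amount. For binary linear models, the regret bound of \cite{feng2023} has order $\sqrt T$ with a weight gap and $T^{2/3}$ without one. In Gaussian models with hard interventions, \cite{zhao2025} assumes a gap between valid and invalid adjustment sets, and \cite{xu2026} assumes a minimum edge strength.

\begin{table}[t]
\centering
\caption{Treatment of Graph Errors: Related Work}
\label{tab:related}
\begin{tabular}{|cccc|}
\hline
Reference & Intervention & Structural Model & Condition Excluding Graph Errors\\ \hline
\cite{varici2023} & Soft & Linear & Known graph\\
\cite{peng2024} & Soft & Linear Gaussian & No FN error\\
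\cite{yan2024} & Soft & Linear & Minimum mean shift\\
\cite{feng2023} & Hard & Binary & Weight gap (for $\sqrt T$ regret)\\
\cite{zhao2025} & Hard & Linear Gaussian & Minimum adjustment bias\\
This work & Soft & Linear Gaussian & None\\ \hline
\end{tabular}
\end{table}

With observational data, causal effects admit no uniformly consistent estimator when the causal order is unknown \cite{robins2003}. Confidence sets that include structural uncertainty are constructed in \cite{strieder2023} under equal noise variances. Zhao \cite{zhao2026} shows that a single weak edge can prevent valid intervals from shrinking, or slow them to the rate $n^{-1/4}$. We show that for the rewards of soft interventions the rate $n^{-1/2}$ is retained, at a cost that is linear in $N$ although there are $2^N$ rewards.

\subsection{Approach and Contributions}
We fit a causal model that predicts all interventional distributions coarsely, with no requirement on its graph. We then correct its predictions by a regression on fresh samples, in the manner of one-step estimation \cite{vaart1998}. Our contributions are the following.
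\begin{enumerate}
\item We prove a rigidity property: if two causal models make similar predictions, their standardized residuals are related by nearly the \emph{same} rotation under all interventions. The bias caused by any pattern of graph errors therefore lies, up to second order, in a known space of dimension $N^2+1$.
\item We derive a computable uncertainty bound that holds under arbitrary graph errors (Theorem \ref{thm:main}). Its leading term depends on the weights, degree and depth only through the standard deviation of the reward. A regret bound without a separation condition follows.
\item We prove lower bounds (Theorem \ref{thm:lower}). They show in which senses the new bound is optimal, and that allowing FN errors necessarily costs a power of $N$.
\end{enumerate}

Section \ref{sec:model} gives the model and Section \ref{sec:learn} the exploring start. The uncertainty bound is in Section \ref{sec:bound} and the lower bounds are in Section \ref{sec:lower}. Section \ref{sec:concl} concludes, and the appendices contain the proofs.

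\section{System Model}\label{sec:model}
Throughout, $N\ge2$, $e_i$ is a standard basis vector, $\|\cdot\|$ is the Euclidean or spectral norm, and $c,C$ are positive absolute constants whose values may change.

\subsection{The Linear Gaussian Model with Soft Intervention}
We use the model of \cite{peng2024}. An intervention is a vector $a\in\{0,1\}^N$. Column $i$ of the weight matrix $B_a$ is taken from $B$ if $a_i=0$ and from $B'$ if $a_i=1$. The node values satisfy
\begin{equation}
x=B_a^\top x+\epsilon,\qquad \epsilon\sim\Gsn(\nu,D^2),\qquad D=\diag(\sigma_1,\dots,\sigma_N)\succ0 .
\end{equation}
The mean $\nu$ is known, and the \emph{model} $(B,B',D)$ is unknown. Every $B_a$ is acyclic. Since a simple cycle uses at most one entry of each column, $B$ and $B'$ have a common topological order, which we call a \emph{causal order}.

Let $\mu_a=\E_a[x]$ and $A_a=D^{-1}(I-B_a)^\top$. Then $A_a\mu_a=D^{-1}\nu$ and $A_a(x-\mu_a)\sim\Gsn(0,I)$. With $z=(1,x^\top)^\top$ and $M_a=\E_a[zz^\top]$, define
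\begin{equation}
\kappa=\max_{i,a}\ \sigma_i\|A_ae_i\|\ge1,\qquad
\Gamma=\min\{g: M_a\preceq gM_{a'}\ \text{for all } a,a'\}.
\end{equation}
These two numbers enter only lower-order terms. For $b\ge2$, let $\cM(b)$ be the class in which all weights and all $\nu_i$ lie in $[-b,b]$ and all $\sigma_i$ lie in $[1/b,b]$. On this class $\kappa\le b^3\sqrt N$. Also $\ln\Gamma=O(N\ln b)$, because the entries of $(I-B_a)^{-1}$ are at most $(1+b)^N$ in magnitude. Nonzero weights may be arbitrarily small.

\subsection{The Causal Bandit Model}
In each step the agent selects $a^t\in\cA$, observes an independent draw $x^t$ and receives $x_N^t$. The set $\cA\subseteq\{0,1\}^N$ contains every $e_i$ and is closed under changing ones to zeros. The main case is $\cA=\{0,1\}^N$, as in \cite{peng2024}. A budget on the number of intervened nodes is also allowed. From now on, and in the definitions of $\kappa$ and $\Gamma$, interventions range over $\cA$. The reward has mean $[\mu_a]_N$ and standard deviation $s_a=\|A_a^{-\top}e_N\|$. The regret is $R_T=\E\sum_{t\le T}(\max_a[\mu_a]_N-[\mu_{a^t}]_N)$.

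In this notation, \cite[Theorem 1]{peng2024} states that, without FN errors, the plug-in estimate of $[\mu_a]_N$ has error at most
\begin{equation}\label{eq:old}
2(N^2+2N)^{1/4}\,\|(I-\hat B_a)^{-1}e_N\|\,\|\mu_a\|
\sqrt{\ln(2N/\delta)\textstyle\sum_i\lambda_{\max}(\Phi_a(i))}
\end{equation}
with probability $1-\delta$. Here $\Phi_a(i)$ is the least-squares error covariance of the weights into node $i$.

\section{Causal Model Learning without Graph Identification}\label{sec:learn}
\subsection{Predictive Accuracy}
Hats denote the quantities of a fitted model $(\hat B,\hat B',\hat D)$. Under intervention $a$, its standardized residual satisfies
\begin{equation}\label{eq:res}
\hat A_a(x-\hat\mu_a)\sim\Gsn(m(a),O_aO_a^\top),\qquad
m(a)=\hat A_a(\mu_a-\hat\mu_a),\qquad O_a=\hat A_aA_a^{-1}.
\end{equation}
For $0<\eta\le1/2$, we call the fitted model \emph{$\eta$-accurate} if
\begin{equation}
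\|m(a)\|\le\eta\quad\text{and}\quad\|O_a^\top O_a-I\|\le\eta\qquad\text{for all }a\in\cA .
\end{equation}
This condition concerns distributions only. An $\eta$-accurate model may omit or reverse edges, including edges of large weight.

\subsection{Adaptive Exploring Start}
The inverse second moment matrix is
\begin{equation}
Q_a=M_a^{-1}=W_a^\top W_a,\qquad
W_a=\begin{bmatrix}1&0\\-D^{-1}\nu&A_a\end{bmatrix}.
\end{equation}
Each row of $W_a$ depends on at most one bit of $a$, so $Q_a$ is affine in $a$. Related additive structure is used for identification in \cite{bravo2023,squires2023}. Let $\mathcal H$ be the space of affine maps $a\mapsto\Delta_a$ into symmetric $(N+1)\times(N+1)$ matrices. For $M\succ0$, write $\|\Delta_a\|_M=\|M^{1/2}\Delta_aM^{1/2}\|_F$. Algorithm \ref{alg:start} samples batches until they control every element of $\mathcal H$ at every intervention. Its constant $C_0$ is absolute and sufficiently large.

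\begin{algorithm}[t]
\caption{The Adaptive Exploring Start}
\label{alg:start}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\eta\le1/2$ and failure probability $\delta_0$.
\STATE Let $a^{(1)},\dots,a^{(N+1)}$ be $0,e_1,\dots,e_N$, and let $\omega_k=1/(4k\ln^2(k+1))$.
\FOR{$k=1,2,\dots$}
\STATE Play $a^{(k)}$ for $n_k=\lceil C_0N(N+\ln\frac1{\omega_k\delta_0})/(\omega_k\eta^2)\rceil$ steps. Let $S_k$ be the batch average of $zz^\top$.
\IF{$k\ge N+1$}
\STATE Fit a model, over all causal orders, minimizing $\sum_{l\le k}[\mathrm{tr}(\hat Q_{a^{(l)}}S_l)-\ln\det\hat Q_{a^{(l)}}]$.
\STATE Set $V_k(\Delta)=\sum_{l\le k}\|\Delta_{a^{(l)}}\|_{S_l}^2$ for $\Delta\in\mathcal H$.
\STATE If $\|\Delta_a\|_{\hat M_a}^2\le4V_k(\Delta)$ for all $a\in\cA$ and $\Delta\in\mathcal H$, return the model. Otherwise let $a^{(k+1)}$ be a violating $a$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:start}
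With probability at least $1-\delta_0$, Algorithm \ref{alg:start} returns an $\eta$-accurate model within $\Lambda/\eta^2$ steps, where
\begin{equation}
\Lambda=CNK^2(\ln K)^2\bigl(N+\ln(K/\delta_0)\bigr),\qquad K=\lceil CN^3\ln(N\Gamma)\rceil .
\end{equation}
The same holds if the fit is restricted to a given causal order of the true model.
\end{prop}
\begin{IEEEproof}
Given in Appendix \ref{app:start}.
\end{IEEEproof}
The proof counts batches by a determinant argument of the kind used for the eluder dimension \cite{russo2013}.

For a fixed order, the fit separates into one least-squares problem per node. Dynamic programming over subsets \cite{silander2006} finds the best order, and the stopping test is one eigenvalue problem per intervention. Each update thus takes $2^N\mathrm{poly}(N,k)$ operations. The same factor $2^N$ arises from the enumeration of interventions in \cite{peng2024}.

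\section{Intervention Selection under Graph Errors}\label{sec:bound}
We treat two cases together. In the \emph{unknown graph} case, there is no structural information. In the \emph{known order} case, $\cA=\{0,1\}^N$ and the fit uses a given causal order $\prec$ of the true model. Any DAG that has no FN error for $B$ or $B'$ supplies such an order.

\subsection{Residual Correction}
Put $\gamma_a=\hat A_a^{-\top}e_N$, so that $\|\gamma_a\|=\hat s_a$. By \eqref{eq:res}, we have the exact identities
\begin{gather}
[\mu_a]_N=[\hat\mu_a]_N+\gamma_a^\top m(a),\qquad m(a)=O_af(a),\label{eq:exact}\\
f(a)=A_a(\mu_a-\hat\mu_a)=D^{-1}\bigl(\nu-\hat\mu_a+B^\top\hat\mu_a+\diag(a)(B'-B)^\top\hat\mu_a\bigr).\label{eq:f}
\end{gather}
The vector $f(a)$ is linear in quantities that the agent knows. The obstacle is $O_a$, which is unknown and can be far from $I$ when the fitted order is wrong. The following lemma shows that it barely depends on $a$.

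\begin{lemma}\label{lem:rigid}
If the fitted model is $\eta$-accurate, then
\begin{equation}
\|O_a-O_0\|\le9N\min(\kappa,\hat\kappa)\,\eta\qquad\text{for all }a\in\cA .
\end{equation}
If the two models also share a causal order, then $\|O_a-I\|\le\sqrt{2N}\,\eta$.
\end{lemma}
\begin{IEEEproof}
Given in Appendix \ref{app:rigid}.
\end{IEEEproof}
The proof uses the fact that intervening on node $i$ changes row $i$ of $A_a$ but not column $i$.

Accordingly, we regress the $i$-th residual on the features
\begin{equation}\label{eq:phi}
\phi_i(a)=\begin{cases}
\bigl(1,\ \hat\mu_a,\ (a_j[\hat\mu_a]_l)_{j\ne l}\bigr)\in\mathbb R^{N^2+1},&\text{unknown graph},\\
(1-a_i,\ a_i)\otimes\bigl(1,\ ([\hat\mu_a]_l)_{l\prec i}\bigr),&\text{known order}.
\end{cases}
\end{equation}
After the exploring start, the agent fixes interventions $a^1,\dots,a^n$, which may depend on all earlier data. It plays them and records $r^t=\hat A_{a^t}(x^t-\hat\mu_{a^t})$. For a target $a$, let $(h_i^t)_{t\le n}$ be the minimum-norm solution of $\sum_th_i^t\phi_i(a^t)=\phi_i(a)$. The \emph{leverage} is $\ell_i(a)=\sum_t(h_i^t)^2$, and the corrected estimate is
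\begin{equation}\label{eq:est}
\tilde\mu_a=[\hat\mu_a]_N+\sum_{i=1}^N\gamma_{a,i}\sum_{t=1}^nh_i^tr_i^t .
\end{equation}
If one of these systems has no solution, the bound below is taken to be infinite. A suitable design prevents this.

\begin{lemma}\label{lem:design}
For $n>N^4$, one can choose $a^1,\dots,a^n$ from the fitted model alone so that $\ell_i(a)\le G/(n-N^4)$ for all $i$ and $a\in\cA$, where
\begin{equation}
G=\begin{cases}N^2+1,&\text{unknown graph},\\
8N\lceil\log_2N\rceil(\lceil\log_2N\rceil+1),&\text{known order}.\end{cases}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given in Appendix \ref{app:design}.
\end{IEEEproof}
The first case is the Kiefer--Wolfowitz theorem. In the second, a dyadic decomposition of the order lets one design serve $N$ different regressions.

\subsection{The Uncertainty Bound}
In the unknown graph case, let $\kappa_*$ be either the fitted value $\hat\kappa$ or a known upper bound on $\kappa$. In the known order case, let $\kappa_*=1$. Set $\rho=13N\kappa_*\eta^2$.

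\begin{theorem}\label{thm:main}
For every model, every $a\in\cA$ and every $\delta\in(0,1)$,
\begin{equation}\label{eq:cover}
\P\bigl\{|\tilde\mu_a-[\mu_a]_N|>U(a,\delta)\bigr\}\le\delta+\delta_0,
\end{equation}
where
\begin{equation}\label{eq:U}
U(a,\delta)=\Bigl(\sum_i\gamma_{a,i}^2\ell_i(a)\Bigr)^{1/2}
\Bigl(\sqrt{2(1+\eta)\ln(2/\delta)}+\rho\sqrt n\Bigr)+\rho\,\hat s_a .
\end{equation}
Suppose further that $n\ge2N^4$, $\rho\le n^{-1/2}$ and the design of Lemma \ref{lem:design} is used. Then, on the event of Proposition \ref{prop:start},
\begin{equation}\label{eq:width}
U(a,\delta)\le5s_a\sqrt{\frac{G\ln(2/\delta)}{n}}\qquad\text{for all }a\in\cA .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{app:main}.
\end{IEEEproof}
The proof splits the error into a Gaussian term and a bias of order $\eta^2$. Replacing $\delta$ by $2^{-N}\delta$ in $U$ makes the bound simultaneous over all interventions.

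The exploring start is asymptotically negligible. If a bound $\bar\kappa\ge\kappa$ is known, take $\eta^2=1/(13N\bar\kappa\sqrt n)$. Then \eqref{eq:width} holds after a start of at most $13N\bar\kappa\Lambda\sqrt n$ steps. If nothing is known, take $\kappa_*=\hat\kappa$ and $\eta=n^{-1/3}$, at a cost of $\Lambda n^{2/3}$ steps. Write $\Sigma_a$ for the covariance of $x$. Accuracy and $\hat\sigma_i^2\le[\hat\Sigma_a]_{ii}$ give $\hat\kappa^2\le3\max_{i,a}[\Sigma_a]_{ii}[\Sigma_a^{-1}]_{ii}$. Hence $\rho\sqrt n\to0$, and
\begin{equation}\label{eq:asym}
U(a,\delta)\le(1+o(1))\,s_a\sqrt{2G\ln(2/\delta)/n}.
\end{equation}

To compare with \eqref{eq:old}, take $\Gsn(1,1)$ noise, as in the experiments of \cite{peng2024}, and let the declared graph be the complete DAG of a correct order. Its first node, say $j$, is a regressor for every other node. Thus $\lambda_{\max}(\Phi_a(i))\ge1/\sum_t(x_j^t)^2=(1+o(1))/(2n)$ for $i\ne j$, whichever interventions are played. When the weight estimates are consistent, \eqref{eq:old} is therefore at least
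\begin{equation}
(1-o(1))\,(N-1)\,\|\mu_a\|\,s_a\sqrt{2\ln(2N/\delta)/n}.
\end{equation}
Even with an unknown graph, \eqref{eq:asym} removes the factor $\|\mu_a\|\ge1$, which can be exponential in the depth. With a known order it gains a further factor of order $\sqrt N/\log N$.

\subsection{Intervention Selection}
The correction can be repeated on a shrinking set of interventions, as in phased elimination \cite[Ch.~22]{lattimore2020}. Only one exploring start is needed. Let $s_{\max}=\max_as_a$, and let $g_{\max}$ be the largest difference between two expected rewards.

\begin{corollary}\label{cor:regret}
Given $T\ge2$ and $\bar\kappa\ge\kappa$, but no knowledge of the graph, there is a scheme with
\begin{equation}
R_T\le Cs_{\max}\Bigl(N\sqrt{(N+\ln T)T}+N^4\Bigr)+Cg_{\max}\bar\kappa^2N^4\Lambda,
\end{equation}
where $\Lambda$ is evaluated at $\delta_0=1/T$ and so is logarithmic in $T$.
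\end{corollary}
\begin{IEEEproof}
Given in Appendix \ref{app:regret}.
\end{IEEEproof}
Unlike the bound of \cite{yan2024}, this one needs no minimum mean shift. The two use different noise assumptions and scales, and we do not claim that one is always smaller.

\section{The Cost of False Negative Errors}\label{sec:lower}
Consider any scheme that takes $n$ samples in total and then outputs estimates $\tilde\mu_a$ for all $a\in\cA$. It has \emph{width $w$ at level $\delta$} on a class if
\begin{equation}
\P\{|\tilde\mu_a-[\mu_a]_N|>ws_a\}\le\delta
\end{equation}
for every model in the class and every $a\in\cA$. It is \emph{two-phase} if all its remaining interventions are fixed after step $\lfloor n/N\rfloor$. For fixed $N,b,\delta$ and large $n$, our scheme, with the exploring start cut off at that step, is two-phase and has width $C\sqrt{G\ln(1/\delta)/n}$ on $\cM(b)$.

\begin{theorem}\label{thm:lower}
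For every $N\ge5$ there is $b_0(N)$ with the following property. Let $b\ge b_0(N)$, $\delta\le1/10$ and $n\ge N^2\ln(1/\delta)$, and let a scheme have width $w$ at level $\delta$ on $\cM(b)$.
\begin{enumerate}
\item[(a)] If $\cA=\{0,1\}^N$ and the scheme is two-phase, then $w\ge cN/\sqrt n$.
\item[(b)] If $\cA=\{0,1\}^N$, then $w\ge cN^{3/4}/\sqrt n$.
\item[(c)] Even if a DAG without FN errors is given, and already for $b=N$, we have $w\ge c\sqrt{N\ln(1/\delta)/n}$ when $\cA=\{0,1\}^N$, and $w\ge cN\sqrt{\ln(1/\delta)/n}$ when $\cA=\{a:\sum_ia_i\le3\}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Given in Appendix \ref{app:lower}.
\end{IEEEproof}
Parts (a) and (b) use Markov equivalent models in which the unknown order permutes the effects of the interventions. This construction is very ill-conditioned, so it does not rule out better rates for small $b$.

By (a), the two-phase minimax width at a fixed level has order exactly $N/\sqrt n$. By (c), our known order bound is optimal up to $\log N$ among all adaptive schemes. Under a budget of three nodes, our unknown graph bound is optimal up to a constant among all adaptive schemes, including its dependence on $\delta$.

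\section{Conclusions}\label{sec:concl}
Reward uncertainty in linear Gaussian causal bandits can be quantified without controlling graph errors. The resulting bound is computable, has the parametric rate, and is minimax optimal among two-phase schemes. It applies to the corrected estimator \eqref{eq:est}, and does not certify the plug-in estimator of \cite{peng2024}. Two limitations remain. For fully adaptive schemes on $\{0,1\}^N$, we locate the optimal factor only between $N^{3/4}$ and $N$. Also, we have not optimized the exploring start: our bound on its length falls below $n$ only when $n$ exceeds $\bar\kappa^2N^{18}$ times powers of $\ln(N\Gamma/\delta_0)$.

\appendices
\section{Proof of Proposition \ref{prop:start}}\label{app:start}
\begin{IEEEproof}
Let $\varepsilon=\eta/12$, and note that $\sum_k\omega_k\le1$.

\emph{Concentration.} Given the past, the vectors $W_{a^{(k)}}z$ in batch $k$ are independent copies of $(1,\xi)$ with $\xi\sim\Gsn(0,I)$. Multiplying them by independent random signs preserves their outer products and makes them centered, isotropic and sub-Gaussian with an absolute constant. By \cite[Theorem 4.6.1]{vershynin2018}, with probability at least $1-\delta'$,
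\[
\|W_{a^{(k)}}S_kW_{a^{(k)}}^\top-I\|\le C\max(u,u^2),\qquad u=\sqrt{(N+\ln(2/\delta'))/n_k}.
\]
Take $\delta'=\omega_k\delta_0$ and use $\|\cdot\|_F^2\le(N+1)\|\cdot\|^2$. For large $C_0$, with probability at least $1-\delta_0$, every batch satisfies
\begin{equation}\label{eq:batch}
\|Q_{a^{(k)}}-S_k^{-1}\|_{S_k}^2=\|W_{a^{(k)}}S_kW_{a^{(k)}}^\top-I\|_F^2\le\omega_k\varepsilon^2 .
\end{equation}
We work on this event.

\emph{The fit.} Up to a constant, the objective is the sum of $\psi(\lambda)=\lambda-1-\ln\lambda$ over the eigenvalues of all the matrices $\hat Q_{a^{(l)}}S_l$. For $|\lambda-1|\le1/2$ we have $(\lambda-1)^2/3\le\psi(\lambda)\le(\lambda-1)^2$, and elsewhere $\psi>0.09>\varepsilon^2$. By \eqref{eq:batch}, the sum is at most $\varepsilon^2$ at the true model, and hence at the minimizer. Therefore $\sum_l\|\hat Q_{a^{(l)}}-S_l^{-1}\|_{S_l}^2\le3\varepsilon^2$. The triangle inequality gives
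\begin{equation}\label{eq:fit}
V_k(\hat Q-Q)\le9\varepsilon^2 .
\end{equation}

\emph{Accuracy.} At termination, \eqref{eq:fit} gives $\|\hat Q_a-Q_a\|_{\hat M_a}\le6\varepsilon=\eta/2$ for all $a$. So the eigenvalues of $Q_a\hat M_a$ are within $\eta/2$ of $1$. Their reciprocals are within $2\eta/3$ of $1$, and are the eigenvalues of
\[
\hat W_aM_a\hat W_a^\top=\begin{bmatrix}1&m(a)^\top\\ m(a)&m(a)m(a)^\top+O_aO_a^\top\end{bmatrix}.
\]
Hence $\|m(a)\|\le2\eta/3$ and $\|O_a^\top O_a-I\|=\|O_aO_a^\top-I\|\le2\eta/3+4\eta^2/9\le\eta$.

\emph{Number of batches.} An affine map is determined by its values at $0,e_1,\dots,e_N$, so $V_{N+1}$ is positive definite on $\mathcal H$. Suppose the test fails after batch $k$, for $a=a^{(k+1)}$ and some $\Delta$. We claim that $V_{k+1}\ge2V_k$ at a nonzero element of $\mathcal H$. If $\|\hat Q_a-Q_a\|_{S_{k+1}}\ge3\varepsilon$, then $\hat Q-Q$ is such an element by \eqref{eq:fit}. Otherwise \eqref{eq:batch} gives $\|\hat Q_a-S_{k+1}^{-1}\|_{S_{k+1}}\le4\varepsilon\le1/2$, so $\hat M_a\preceq2S_{k+1}$. Then
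\[
4V_k(\Delta)<\|\Delta_a\|_{\hat M_a}^2\le4\|\Delta_a\|_{S_{k+1}}^2,
\]
and $\Delta$ is such an element. Since $V_{k+1}\ge V_k$ everywhere, the determinant of the quadratic form at least doubles.

On the other hand, \eqref{eq:batch} implies $S_k\preceq3\Gamma S_l$ for all $k,l$. Also $\Delta_a=(1-\sum_ia_i)\Delta_0+\sum_ia_i\Delta_{e_i}$, and the squared coefficients sum to at most $N^2$. By Cauchy--Schwarz, each batch adds at most $9N^2\Gamma^2V_{N+1}$ to the form. As $\dim\mathcal H\le(N+1)^3$, after $j$ additional batches we have
\[
2^j\le(1+9jN^2\Gamma^2)^{(N+1)^3}.
\]
Thus there are at most $K$ batches, and at most $Kn_K\le\Lambda/\eta^2$ steps. The only property of the set of fitted models that we used is that it contains the true model. This proves the last claim.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}
\begin{IEEEproof}
Let $a,a'\in\cA$ differ only in coordinate $i$. Write $O=O_a$, $O'=O_{a'}$ and $E=O'-O$. Let $\varsigma_1\ge\varsigma_2$ be the two largest singular values of $E$.

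\emph{Step 1: $\varsigma_1\le\varsigma_2+4\eta$.} By acyclicity, $\det O=\det O'=\prod_j\sigma_j/\hat\sigma_j>0$. The orthogonal polar factors $H,H'$ of $O,O'$ therefore have determinant $1$. They satisfy $\|O-H\|\le\eta$ and $\|O'-H'\|\le\eta$. The singular values of $H'-H$ are the numbers $|\lambda-1|$, where $\lambda$ ranges over the eigenvalues of the rotation $H^\top H'$. Non-real eigenvalues come in conjugate pairs, and $-1$ has even multiplicity. So the two largest singular values of $H'-H$ are equal. Since $\|E-(H'-H)\|\le2\eta$, Weyl's inequality gives the claim.

\emph{Step 2: $\varsigma_2\le5\eta\min(\kappa,\hat\kappa)$.} Assume $\varsigma_2>0$. Only row $i$ changes, so $A_{a'}=A_a+e_ip^\top$ and $\hat A_{a'}=\hat A_a+e_i\hat p^\top$, where $p_i=\hat p_i=0$. From $OA_a=\hat A_a$ and $O'A_{a'}=\hat A_{a'}$ we obtain
\[
EA_a=e_i\hat p^\top-O'e_ip^\top .
\]
Thus $E$ has rank exactly two, and its range is spanned by $e_i$ and $O'e_i$.

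The columns $d=A_ae_i=A_{a'}e_i$ and $\hat d=\hat A_ae_i=\hat A_{a'}e_i$ do not change. Hence $\hat d=Od=O'd$, and
\[
\|\hat d^\top E\|=\|d^\top(O'^\top O'-O^\top O)\|\le2\eta\|d\| .
\]
Every $y$ in the range of $E$ equals $Eu$ for some $u$ with $\|u\|\le\|y\|/\varsigma_2$. Consequently
\begin{equation}\label{eq:range}
\varsigma_2\,|\hat d^\top y|\le2\eta\|d\|\,\|y\| .
\end{equation}
Take $y=e_i$. Since $\hat d^\top e_i=1/\hat\sigma_i$ and $\|d\|\le\sqrt2\|\hat d\|$, we get $\varsigma_2\le2\sqrt2\,\eta\hat\kappa$. Now take $y=O'e_i$. Then $\hat d^\top y=d^\top O'^\top O'e_i\ge1/\sigma_i-\eta\|d\|$. Multiplying \eqref{eq:range} by $\sigma_i$ gives
\[
\varsigma_2\le\eta\kappa\bigl(\varsigma_2+2\sqrt{1+\eta}\bigr)\le4\sqrt{1+\eta}\,\eta\kappa\le5\eta\kappa,
\]
where we used $\varsigma_2\le\|O\|+\|O'\|\le2\sqrt{1+\eta}$.

The two steps give $\|E\|\le9\eta\min(\kappa,\hat\kappa)$. Every $a\in\cA$ is reached from $0$ by at most $N$ single changes within $\cA$, which proves the first claim.

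With a common order, $O=O_a$ is lower triangular in that order, with positive diagonal, and $O^{-\top}$ is upper triangular. As $|u-1|\le|u-1/u|$ for $u>0$, an entrywise comparison yields
\[
\|O-I\|_F\le\|O-O^{-\top}\|_F=\|O^{-\top}(O^\top O-I)\|_F\le\sqrt{2N}\,\eta .
\]
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:design}}\label{app:design}
\begin{IEEEproof}
We use the Kiefer--Wolfowitz theorem in the following form \cite[Theorem 21.1]{lattimore2020}. For a space of real functions on a finite set, of dimension at most $d$ with $d\ge1$, there is a distribution $\pi$ on at most $d(d+1)/2$ points such that $\max g^2\le d\,\E_\pi g^2$ for every $g$ in the space.

It suffices to find $\pi$, supported on at most $N^4$ points, such that
\begin{equation}\label{eq:des}
(\theta^\top\phi_i(a))^2\le G\,\E_\pi(\theta^\top\phi_i)^2\qquad\text{for all }i,a,\theta .
\end{equation}
Indeed, play each $a'$ for $\lceil(n-N^4)\pi(a')\rceil$ steps and fill the remaining steps arbitrarily. The lemma follows because $\ell_i(a)$ is the least $\ell$ with $(\theta^\top\phi_i(a))^2\le\ell\sum_t(\theta^\top\phi_i(a^t))^2$ for all $\theta$. In the unknown graph case, \eqref{eq:des} is the quoted theorem with $d=N^2+1$.

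In the known order case, label the nodes in that order and let $L=\lceil\log_2N\rceil$. Let $\mathcal F_l$ be the span of the functions $1,[\hat\mu_a]_1,\dots,[\hat\mu_a]_l$ of $a$. Fix $u\in\{0,1\}$ and define
\[
T_la=(a_1,\dots,a_l,u,\dots,u),\qquad (P_lg)(a)=g(T_la).
\]
The map $P_l$ is the identity on $\mathcal F_l$. It also maps $\mathcal F_N$ into $\mathcal F_l$: once the later bits are fixed, each later mean is a fixed affine function of the first $l$ means.

Consider the dyadic intervals $J=(l',l]=(q2^j,(q+1)2^j]$ contained in $\{1,\dots,N-1\}$. They have at most $L$ different lengths, so $\sum_J|J|\le L(N-1)$. The space $(I-P_{l'})\mathcal F_l$ has dimension at most $|J|$, because $I-P_{l'}$ vanishes on $\mathcal F_{l'}$. Let $\pi_J$ be its Kiefer--Wolfowitz distribution. Define the measure $\varpi_u$ as a unit mass at $(u,\dots,u)$ plus, for each $J$, the images of $\pi_J$ under $T_l$ and under $T_{l'}$, each with weight $2|J|$. Its total mass is at most $1+4L(N-1)\le4LN$.

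Let $g\in\mathcal F_{i-1}$. The binary expansion of $i-1$ partitions $(0,i-1]$ into at most $L$ dyadic intervals. Summing over these intervals,
\[
g=P_0g+\sum_J(P_l-P_{l'})g,\qquad (P_l-P_{l'})g=(I-P_{l'})P_lg\in(I-P_{l'})\mathcal F_l .
\]
By Cauchy--Schwarz and the choice of $\pi_J$,
\[
\max g^2\le(L+1)\Bigl[g(u,\dots,u)^2+\sum_J2|J|\,\E_{\pi_J}\bigl((P_lg)^2+(P_{l'}g)^2\bigr)\Bigr]
\le(L+1)\int_{\{a_i=u\}}g^2\,d\varpi_u .
\]
The last step holds because $l',l<i$, so every point at which $g$ is evaluated has $a_i=u$.

On $\{a_i=u\}$, the function $\theta^\top\phi_i$ agrees with an element of $\mathcal F_{i-1}$. Hence the normalization $\pi$ of $\varpi_0+\varpi_1$ satisfies \eqref{eq:des} with $G=8NL(L+1)$. Its support has size at most $2+2\sum_J|J|(|J|+1)\le2+2N(N-1)^2\le N^4$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{IEEEproof}
Condition on the exploring start and on the design, and assume that the fitted model is $\eta$-accurate. This excludes probability at most $\delta_0$.

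Let $O_*=O_0$ in the unknown graph case and $O_*=I$ in the known order case. In both cases $[O_*f(a)]_i=\theta_i^\top\phi_i(a)$ for a vector $\theta_i$ that does not depend on $a$. In the first case this follows from \eqref{eq:f}, since $B'-B$ has zero diagonal. In the second, it follows from $f(a)=D^{-1}(B_a-\hat B_a)^\top\hat\mu_a$ and the common order. The remainder is
\[
q(a)=m(a)-O_*f(a)=(O_a-O_*)O_a^{-1}m(a).
\]
By Lemma \ref{lem:rigid} and $\|O_a^{-1}\|\le\sqrt2$,
\begin{equation}\label{eq:rem}
\|q(a)\|\le13N\kappa_*\eta\,\|m(a)\|\le\rho .
\end{equation}

Let $v^t=(\gamma_{a,i}h_i^t)_{i\le N}$ and $V=\sum_t\|v^t\|^2=\sum_i\gamma_{a,i}^2\ell_i(a)$. The weights $h_i^t$ reproduce $\theta_i^\top\phi_i(a)$ exactly. So \eqref{eq:exact} and \eqref{eq:est} give
\[
\tilde\mu_a-[\mu_a]_N=\sum_t(v^t)^\top\bigl(r^t-m(a^t)\bigr)+\sum_t(v^t)^\top q(a^t)-\gamma_a^\top q(a).
\]
By \eqref{eq:res} and independence over $t$, the first term is centered Gaussian with variance at most $(1+\eta)V$. Its magnitude exceeds $\sqrt{2(1+\eta)V\ln(2/\delta)}$ with probability at most $\delta$. By Cauchy--Schwarz, the other two terms are at most $\rho\sqrt{nV}$ and $\rho\hat s_a$ in magnitude. This proves \eqref{eq:cover}.

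Under the further assumptions, $V\le2G\hat s_a^2/n$ and $\eta\le0.1$. Also $s_a=\|O_a^\top\gamma_a\|\ge\sqrt{0.9}\,\hat s_a$. Therefore
\[
U(a,\delta)\le\frac{s_a}{\sqrt{0.9\,n}}\Bigl[\sqrt{2G}\bigl(\sqrt{2.2\ln(2/\delta)}+1\bigr)+1\Bigr].
\]
Since $G\ge5$ and $\ln(2/\delta)\ge\ln2$, this implies \eqref{eq:width}.
\end{IEEEproof}

\section{Proof of Corollary \ref{cor:regret}}\label{app:regret}
\begin{IEEEproof}
Run Algorithm \ref{alg:start} with $\eta=1/(110N^2\bar\kappa)$ and $\delta_0=1/T$, and keep its matrices $\hat A_a$ throughout. Phase $j\ge1$ starts with an active set and with vectors $\check\mu_a$ such that
\begin{equation}\label{eq:inv}
\|\hat A_a(\mu_a-\check\mu_a)\|\le2^{-j}\qquad\text{for all active }a .
\end{equation}
For $j=1$, use $\cA$ and $\check\mu_a=\hat\mu_a$. By \eqref{eq:inv}, each interval $[\check\mu_a]_N\pm2^{-j}\hat s_a$ contains $[\mu_a]_N$. Discard every $a$ whose interval lies strictly below another. An optimal intervention survives, and every survivor has gap at most $4\sqrt2\,s_{\max}2^{-j}$.

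Next define $m,f,\phi,r^t$ as in the unknown graph case, with $\check\mu$ in place of $\hat\mu$. The identity $m=O_af$, formula \eqref{eq:f} and the first inequality of \eqref{eq:rem} hold for any such vectors. Play the Kiefer--Wolfowitz design on the surviving set for $n=2N^4+4^j\beta$ steps, where $\beta=\lceil CN^2(N+\ln T)\rceil$. The weights $h^t$ are common to all coordinates, and $\ell=\sum_t(h^t)^2\le2(N^2+1)/n$. Replace $\check\mu_a$ by $\check\mu_a+\hat A_a^{-1}\sum_th^tr^t$.

The vector in \eqref{eq:inv} becomes $m(a)-\sum_th^tr^t$. Its mean is $q(a)-\sum_th^tq(a^t)$, which has norm at most
\[
(1+\sqrt{n\ell})\,13N\bar\kappa\eta\,2^{-j}\le2.1N\cdot13N\bar\kappa\eta\,2^{-j}\le2^{-j-2}.
\]
Its centered part is Gaussian with covariance at most $2\ell I$. With probability at least $1-T^{-2}$, for all active $a$ this part has norm at most $\sqrt{2\ell}\,(\sqrt N+\sqrt{2\ln(2^NT^2)})\le2^{-j-2}$, provided the constant in $\beta$ is large. Thus \eqref{eq:inv} holds for $j+1$.

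If $T_j$ steps of phase $j$ fall within the horizon, then
\[
\sum_j2^{-j}T_j\le2N^4+\sum_j\min(2^j\beta,\,2^{-j}T)\le2N^4+4\sqrt{\beta T}.
\]
The exploring start costs at most $g_{\max}\Lambda/\eta^2$. The failure events have total probability at most $2/T$ and cost at most $2g_{\max}$. Adding these contributions gives the result.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{IEEEproof}
Unused nodes are isolated. All variables $\xi$ below are independent standard Gaussians.

\emph{Construction.} Let $k=\lfloor(N-2)/2\rfloor$ and $0<\varepsilon\le1/N$. Form a chain of nodes
\[
p_0=1+\varepsilon\xi_{p_0},\qquad p_j=(1-a_{p_j})p_{j-1}+\varepsilon\xi_{p_j}\quad(1\le j\le k),
\]
and put $X_j=p_{j-1}-p_j$. Let $J(a)$ be the first $j\ge1$ with $a_{p_j}=1$, or $\infty$ if there is none. Then $\E_aX_j=\mathbb I(J(a)=j)$ and $\mathrm{Var}_aX_j\le N\varepsilon^2$.

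Let $F$ be the $k\times k$ matrix with entries $F_{il}=(\varepsilon i)^{l-1}$ and rows $F_i^\top$. For a permutation $\tau$, apply Gram--Schmidt with row $i$ in position $\tau(i)$. This gives orthonormal vectors $g_i$ with
\[
F_i=\sum_{\tau(l)<\tau(i)}\beta_{li}F_l+d_ig_i,\qquad d_i\ne0 .
\]
Any $r$ rows of $F$ have the form $[V_1D_1,\ V_2D_2]$. Here $V_1$ is an invertible Vandermonde matrix, $V_1,V_2$ do not depend on $\varepsilon$, $D_1=\diag(1,\dots,\varepsilon^{r-1})$ and $D_2=\diag(\varepsilon^r,\dots,\varepsilon^{k-1})$. Their row space is that of $[I,\ D_1^{-1}V_1^{-1}V_2D_2]=[I,\ O(\varepsilon)]$. We may therefore choose the signs of $(d_i,g_i)$ so that $g_i\to e_{\tau(i)}$ as $\varepsilon\to0$.

For $j\le k$, $\theta\in\{\pm1\}^k$ and $\lambda\in[0,1]$, the model $(j,\theta,\tau)$ has further nodes
\[
y_i=\sum_{\tau(l)<\tau(i)}\beta_{li}y_l+d_i(\lambda\theta_iu_iX_j+\xi_{y_i}),\qquad
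x_N=\mathbf 1^\top F^{-1}y/\sqrt k+\xi_N,
\]
where $u_i=2a_{y_i}-1$. Given the chain and the intervention,
\begin{equation}\label{eq:Y}
Y=F^{-1}y\sim\Gsn\Bigl(\lambda X_j\sum_i\theta_iu_ig_i,\ I\Bigr).
\end{equation}
The laws of the chain and of $\xi_N$ are the same in all these models. Let $P_0$ be the law of the scheme's history when $\lambda=0$. Let $P_{j,\theta,\tau}$ be its law in the \emph{ideal} experiment, where the mean in \eqref{eq:Y} is replaced by
\[
\lambda\,\mathbb I(J(a)=j)\,v,\qquad v=\sum_i\theta_iu_ie_{\tau(i)} .
\]
Write $P_{j,\theta}$ for the average of $P_{j,\theta,\tau}$ over uniform $\tau$.

Put $n'=\lceil100n/k\rceil$ and $\lambda^2=\alpha/n'$, with $\alpha\le1$ chosen below. Then $k\le n'\le101n/k$ and $n\lambda^2\le N$. By the chain rule, the Kullback--Leibler divergence from the actual to the ideal history is at most
\[
\frac N2\max_a\E_a\Bigl\|X_j\sum_i\theta_iu_ig_i-\mathbb I(J(a)=j)v\Bigr\|^2,
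\]
which tends to $0$ with $\varepsilon$, uniformly in $n$ and in the scheme. Fix $\varepsilon=\varepsilon(N)$ so small that, for all $(j,\theta,\tau)$, the total variation distance is at most $0.01$ and $\sum_i\mathbf 1^\top g_i\ge k/2$. All the models then lie in $\cM(b_0)$ for some $b_0=b_0(N)\ge N$, and they have $s_a\le2$.

Consider an intervention with $J(a)=j$ and $u=\theta$. Its expected reward is at least $\lambda\sqrt k/2$ in the models $(j,\theta,\tau)$. It is $0$ when $\lambda=0$, and negative in the models $(j,-\theta,\tau)$. If $w<\lambda\sqrt k/8$, the event $\{\tilde\mu_a>\lambda\sqrt k/4\}$ shows that
\begin{equation}\label{eq:sep}
\TV(P_{j,\theta},P_{j,-\theta})\ge3/4\quad\text{and}\quad\TV(P_{j,\theta},P_0)\ge3/4\qquad\text{for all }j,\theta .
\end{equation}
Whenever \eqref{eq:sep} fails, we therefore have $w\ge cN\sqrt{\alpha/n}$. Below, $j$ and $\theta$ are uniform, and a \emph{visit} is a step with $J(a^t)=j$.

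\emph{Part (a).} Switch the signal off during the first $\lfloor n/N\rfloor$ steps. The divergence from this modified law to the ideal law, averaged over $j$, is at most $(\lambda^2k/2)\,n/(Nk)\le\alpha$. By Pinsker's inequality, the average change in total variation is at most $\sqrt\alpha$.

In the modified experiment, the first phase, and hence the remaining design, is independent of $(j,\theta,\tau)$. Condition on them. With probability at least $0.99$ over $j$, there are at most $n'$ visits. Fix such a $j$. Only the values of $Y$ at second-phase visits are informative. Arrange them as the columns of a matrix. Given $\tau$, its rows are independent, and row $\tau(i)$ has law
\[
q_i=\Gsn(\theta_ih_i,I),\qquad h_i=\lambda(u_i^t)_t,\qquad\|h_i\|^2\le\alpha .
\]
The $\chi^2$ divergence between any two of the laws $\Gsn(\pm h_i,I)$ is at most $\zeta=e^{4\alpha}-1$. Let $\Pi_\theta$ be the law of the matrix under uniform $\tau$, and let $\bar q_\theta=k^{-1}\sum_iq_i$. Han and Niles-Weed \cite[Theorem 1.2]{han2024} show that a uniformly permuted list of independent draws from laws with pairwise $\chi^2$ divergences at most $\zeta$ satisfies
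\[
\chi^2(\Pi_\theta\,\|\,\bar q_\theta^{\otimes k})\le(1+\zeta)^{1+\zeta}-1 .
\]
Let $\bar q=\E_\theta\bar q_\theta$. By independence of the signs and convexity of $\chi^2$,
\[
\E_\theta\chi^2(\bar q_\theta\|\bar q)=\frac1{k^2}\sum_i\int\frac{\mathrm{Var}_{\theta_i}(q_i)}{\bar q}
\le\frac1{k^2}\sum_i\E_{\theta_i}\chi^2(q_i\|\bar q)\le\frac\zeta k .
\]
Hence $\E_\theta\KL(\bar q_\theta^{\otimes k}\|\bar q^{\otimes k})\le\zeta$, and so $\E_\theta\TV(\Pi_\theta,\bar q^{\otimes k})\le C\sqrt\alpha$. The same holds for $\Pi_{-\theta}$. Altogether,
\[
\E_{j,\theta}\TV(P_{j,\theta},P_{j,-\theta})\le0.01+C\sqrt\alpha .
\]
Thus \eqref{eq:sep} fails for a small absolute constant $\alpha$, which proves (a).

\emph{Part (b).} Let $P'_{j,\theta}$ be the ideal mixture with the signal switched off after $n'$ visits. It agrees with $P_{j,\theta}$ outside the event $\mathcal E_j$ that there are more than $n'$ visits. Therefore
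\begin{equation}\label{eq:trunc}
\TV(P_{j,\theta},P_0)\le P_0(\mathcal E_j)+2\,\TV(P'_{j,\theta},P_0),\qquad \E_jP_0(\mathcal E_j)\le0.01 .
\end{equation}
Fix $j$. Let $\P'$ be the joint law of $\theta$, $\tau$ and the history in this truncated experiment. Let $\mathbb Q$ be the product of the prior on $(\theta,\tau)$ and $P_0$. Then $\KL(\P'\|\mathbb Q)\le n'\lambda^2k/2=\alpha k/2$.

Let $v_r$ be the vector $v$ at the $r$-th visit, or $0$ if that visit does not occur. Let $\bar v_r$ be its conditional mean under $\P'$, given $\theta$ and the history up to the choice of that intervention. For a random vector $v$ with $\|v\|^2\le k$ and an independent copy $v'$, the inequality $\KL\le\ln(1+\chi^2)$ and Hoeffding's lemma give
\[
\KL\bigl(\E\,\Gsn(\lambda v,I)\,\|\,\Gsn(0,I)\bigr)\le\ln\E e^{\lambda^2v^\top v'}\le\lambda^2\|\E v\|^2+\lambda^4k^2/2 .
\]
By the chain rule,
\begin{equation}\label{eq:chain}
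\E_\theta\KL(P'_{j,\theta}\|P_0)\le\lambda^2\sum_{r\le n'}\E_{\P'}\|\bar v_r\|^2+n'\lambda^4k^2/2 .
\end{equation}

Let $\psi_r$ be a unit vector in the direction of $\bar v_r$, regarded as a function of $\theta$ and the history, and let $Z=\psi_r^\top v_r$. By Jensen's inequality, $\E_{\P'}\|\bar v_r\|^2\le\E_{\P'}Z^2$. We claim that $Z$ is sub-Gaussian under $\mathbb Q$ with an absolute constant.

Under $\mathbb Q$, given $\theta$ and a history in which the visit occurs, $v_r$ is a uniform rearrangement of the signs $\theta_iu_i$. Its coordinates are thus negatively associated \cite{joagdev1983}. So the moment generating function of any nonnegative combination of them is at most that for independent coordinates. Split $\psi_r$ into its positive and negative parts and apply Hoeffding's lemma to each. This shows that $Z$ minus its conditional mean is sub-Gaussian. The conditional mean is $(\mathbf 1^\top\psi_r)(\theta^\top u)/k$, whose magnitude is at most $|\theta^\top u|/\sqrt k$. This is also sub-Gaussian, since $\theta$ is independent of $u$ under $\mathbb Q$. The claim follows, so $\E_{\mathbb Q}e^{Z^2/C}\le2$.

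The Donsker--Varadhan inequality now gives $\E_{\P'}Z^2\le C(\alpha k/2+\ln2)$. As $n'\ge k$, the right side of \eqref{eq:chain} is at most $C(\alpha^2k+\alpha)$. Take $\alpha=c/\sqrt k$ with $c$ small. By \eqref{eq:trunc} and Pinsker's inequality, \eqref{eq:sep} fails. This proves (b).

\emph{Part (c).} Set $\varepsilon=1/N$. For $\cA=\{0,1\}^N$, keep only the chain, and let $x_N=\lambda X_j+\xi_N$. This gives $H=k$ alternatives, with signals $Z_h=X_j$.

For the budget of three nodes, take $k=\lfloor(N-2)/3\rfloor$ and use the nodes $p_0$ and
\[
X_j=a_{X_j}p_0+\varepsilon\xi_{X_j},\quad y_i=\xi_{y_i},\quad
o_i=a_{o_i}y_i+\varepsilon\xi_{o_i},\quad x_N=\sum_io_i+\xi_N\qquad(i,j\le k).
\]
Alternative $h=(i,j)$ adds $\lambda Z_h$ to $y_i$, where $Z_h=a_{y_i}X_j$. This gives $H=k^2$ alternatives.

In each family, one fixed DAG contains all edges, and $\sum_h\E_aZ_h^2\le3$ for every $a\in\cA$. Let $\lambda^2=H\ln(1/(4\delta))/(3n)\le1$, so that all models lie in $\cM(N)$. By the chain rule, some alternative $h$ satisfies
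\[
\KL(P_0\|P_h)\le3n\lambda^2/(2H)=\tfrac12\ln(1/(4\delta)).
\]
By the Bretagnolle--Huber inequality \cite[Theorem 14.2]{lattimore2020}, the two error probabilities of any test between $P_0$ and $P_h$ sum to at least $\frac12e^{-\KL(P_0\|P_h)}\ge\sqrt\delta>2\delta$. Consider intervening on $p_j$ in the first family, or on $X_j,y_i,o_i$ in the second. The expected reward is $0$ under $P_0$ and $\lambda$ under $P_h$, and $s_a\le2$ under both. A width $w<\lambda/4$ would give a test with total error at most $2\delta$. Hence $w\ge\lambda/4$, which proves (c).
\end{IEEEproof}

\end{document}
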